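\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bG}{\mathbb{G}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Emu}{\mathbf{E}_\mu}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cm}{\mathcal{M}}

\title{Mixed Coordinates on Manifolds of Differentiable Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On Newton's manifolds of probability measures with log-densities of class $C_b^k$, the
mixture and exponential representations are both charts. We ask whether, given a product
reference measure, they can be spliced into Amari's mixed coordinates. These describe a
measure by some of its marginals and the remaining interactions of its log-density. We
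show that they form a global chart for every hierarchical family of marginals and every
$0\le k\le\infty$. If each marginal involves at most two variables, the two parts of the
chart can be prescribed independently. Information projections onto pairwise models
therefore stay on the manifold, and their log-densities obey a bound that does not depend
on the underlying spaces. The number two cannot be increased. On an open set with
infinitely many components, we construct a member of all the manifolds, and a family of
its three-variable marginals, for which the maximum entropy density is unbounded and has
infimum zero. For this family, the bound also fails for smooth densities on a cube.
\end{abstract}

\section{Introduction} \label{se:intro}

A {\em contingency table} with positive entries can be described by its probabilities or
by their logarithms, and it is often best described by a little of each. One retains a
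family of marginal tables, together with those interactions of the log-probabilities that
the marginals do not cover. These {\em mixed coordinates} determine the table. They are
also {\em variation independent}: the marginals of any positive table $P$ can be combined
with the interactions of any other, $R$ \cite{barn,birc}. The resulting table is the
information projection of $R$ onto the tables having the marginals of $P$ \cite{csis}. In
geometric terms, the simplex carries two orthogonal foliations, and each leaf of one meets
each leaf of the other. Amari's decomposition of dependence by order of interaction rests
on this fact \cite{amar}.

A non-parametric version needs a manifold on which the density and its logarithm are both
coordinates. Mean parameters and orthogonality were studied on the exponential Orlicz
manifold in \cite{piro}, but the mean parameters are not a chart there. In \cite{newt},
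N.J.~Newton constructed a manifold $N$ of probability measures, on an open subset of a
Banach space, whose log-densities are of class $C_b^k$. It has global mixture and
exponential charts with values in the same model space. It is natural to ask whether these
can be spliced. Convexity does not settle the matter. The Fisher-Rao metric on $N$ is weak,
so that a closed subspace need not have an orthogonal complement, and entropy gives no
pointwise control of a density.

We show that the answer depends on the {\em order} of the family of marginals, that is, the
largest number of variables in any of them. Let there be $n$ variables, and let the
reference measure be a product.
\begin{enumerate}
\item[$\bullet$] Whatever the order, the mixed coordinates are a global chart on $N$
(Propositions \ref{pr:chart} and \ref{pr:frechet}).
\item[$\bullet$] If the order is at most two, they are variation independent. If the
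log-densities of $P$ and $R$ are bounded by $L$, that of the projection is bounded by
$20n^4e^{5L}$ (Proposition \ref{pr:pair}). The graph of pairs is arbitrary.
\item[$\bullet$] There is a family of order three for which they are not variation
independent, for any $k$ (Proposition \ref{pr:counter}). The sample space of this example
has infinitely many components. On a cube, we deduce that no bound of the above type holds
at order three, and that variation independence fails at order four when $k=0$
(Proposition \ref{pr:cube}).
\end{enumerate}

The question has a life outside geometry. In the estimation of a density by low-order
interaction models, the target is the projection of the true density onto the model, and
its smoothness is taken as a hypothesis \cite{ston}. In the inverse problem of classical
statistical mechanics, one seeks a potential that produces a given marginal. One-particle
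marginals were treated by Chayes, Chayes and Lieb \cite{ccl}. For marginals of several
particles in the canonical ensemble, Navrotskaya gave sufficient conditions for existence
\cite{nav1}, and studied the inverse map locally \cite{nav2}. Proposition \ref{pr:pair}
gives a global solution for pairs, with a potential that is bounded and as differentiable
as the data.

Section \ref{se:inter} contains a linear estimate, from which the charts are obtained in
section \ref{se:chart}. Sections \ref{se:pair} and \ref{se:three} deal with orders two and
three, and section \ref{se:frechet} with the case $k=\infty$.

The closest earlier work concerns order one, where the marginals do not overlap. Carlier
and Laborde \cite{cala} solved the multi-marginal Schr\"odinger system in $L^\infty$, with
smooth dependence on the data; see \cite{ccla} for $C^k$ spaces. We follow their plan of
local inversion followed by a global estimate. At order one, the interaction of each
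variable with the others is part of the data, and so is bounded from the outset. With
overlapping marginals it is one of the unknowns, and both steps need different arguments.
The dual potentials of unregularised transport problems with overlapping marginals are
studied in \cite{gkz}.

\section{The interaction spaces} \label{se:inter}

For each $i\in[n]:=\{1,\ldots,n\}$, let $B_i$ be an open subset of a Banach space $\bX_i$,
and let $\mu_i$ be a Borel probability measure on $B_i$ that charges every non-empty open
set. (This forces $B_i$ to be separable.) Let $B:=\prod_iB_i$ and $\mu:=\bigotimes_i\mu_i$,
and give $\bigoplus_i\bX_i$ the sum norm. Until section \ref{se:frechet}, $k$ is finite.
Let $\bG=\bG^k:=C_b^k(B;\R)$, with norm $\|a\|_k:=\sum_{j=0}^k\sup_x\|a_x^{(j)}\|$, let
$\bG_0:=\{a\in\bG:\Emu a=0\}$, and let $\bG^+:=\{a\in\bG:\inf a>0\}$.

As in \cite{newt}, $M=M^k$ is the set of finite measures with $\mu$-densities in $\bG^+$,
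and $N=N^k$ is the subset of probability measures. The densities of $P,Q,R$ are written
$p,q,r$. Multiplication is continuous on $\bG$, and Proposition 2.1 of \cite{newt} states
that $\exp:\bG\to\bG^+$ is a $C^\infty$-diffeomorphism, with derivative $u\mapsto e^au$ at
$a$. Thus $\phi_{-1}(P):=p-1$ and $\phi_1(P):=\log p$ are compatible charts on $M$. The
Fisher-Rao metric is $\langle U,V\rangle=\Emu(U\phi_{-1}\cdot V\phi_1)$, and $\cd$ denotes
the Kullback-Leibler divergence.

For $S\subset[n]$, let
\[
(\E_Sa)(x):=\int_B a(x_S,y_{[n]\setminus S})\,\mu(dy).
\]
Then $\E_S\E_T=\E_{S\cap T}$. By dominated convergence, $\E_S$ is a bounded operator on
$\bG$, and commutes with differentiation along $\bX_i$ when $i\in S$. Let
$J_i:=\E_{[n]\setminus\{i\}}$. The {\em Hoeffding projections} \cite{hoef},
\[
\Pi_S:=\prod_{i\in S}(1-J_i)\prod_{i\notin S}J_i
      =\sum_{T\subset S}(-1)^{|S\setminus T|}\E_T,
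\]
are mutually orthogonal in $L^2(\mu)$, and $\E_S=\sum_{T\subset S}\Pi_T$.

A {\em complex} is a non-empty family $\Delta$ of subsets of $[n]$ that contains all
subsets of its members. Its {\em order} is $\max_{F\in\Delta}|F|$. Let
\[
\Pi=\Pi_\Delta:=\sum_{F\in\Delta}\Pi_F\quad\text{and}\quad
\bV=\bV_\Delta^k:=\Pi_\Delta\bG^k.
\]
The closed subspace $\bV$ consists of the sums $\sum_{F\in\Delta}v_F(x_F)$ with terms in
$\bG$. Furthermore, $\Pi f=0$ if and only if $\E_Ff=0$ for all $F\in\Delta$. So $P$ and
$Q$ have the same {\em $\Delta$-marginals} precisely when $\Pi(p-q)=0$.

We shall use two properties of a pair $v\in\bV$, $f\in\ker\Pi$. The first is that their
orthogonality survives conditioning, in the following form. With
$\delta_S:=\prod_{i\in S}(1-J_i)$,
\begin{equation}
\E_S(f\cdot\delta_Sv)=0\quad\text{for all }S\subset[n]. \label{eq:slice}
\end{equation}
Indeed, $\delta_Sv$ is the sum of the terms $\Pi_Fv$ with $S\subset F\in\Delta$, and for
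these $\E_S(f\cdot\Pi_Fv)=\E_S(\E_Ff\cdot\Pi_Fv)=0$.

The second concerns differentiation. An {\em elementary derivative} $\partial$, of order
$1\le j\le k$, is a composition of $j$ derivatives along unit vectors, each lying in one of
the $\bX_i$. The supremum of $\|\partial a\|_0$ over all such $\partial$ is
$\sup_x\|a_x^{(j)}\|$. Let $T$ be the set of indices $i$ that occur in $\partial$. If
$T\notin\Delta$ then $\partial v=0$. Otherwise $\Delta_T:=\{F:F\cup T\in\Delta\}$ is a
complex, and
\begin{equation}
\partial v\in\bV_{\Delta_T}^0,\qquad \Pi_{\Delta_T}\partial f=0. \label{eq:star}
\end{equation}
This is because $\partial\Pi_Fv=0$ unless $F\supset T$, and because
$\E_F\partial f=\E_F\partial\E_{F\cup T}f=0$ for $F\in\Delta_T$.

\begin{proposition} \label{pr:linear}
Let $\Delta$ be any complex, and let $p\in\bG^0$ satisfy $\kappa^{-1}\le p\le\kappa$.
\begin{enumerate}
\item[(i)] If $v\in\bV_\Delta^0$, $f\in\bG^0$ and $\Pi(pv-f)=0$, then
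$\|v\|_0\le C\|f\|_0$, where $C$ depends only on $n$ and $\kappa$.
\item[(ii)] If $p\in\bG^k$, then $A_pv:=\Pi(pv)$ defines a toplinear isomorphism of
$\bV_\Delta^k$. The norm of $A_p^{-1}$ is bounded in terms of $n$, $k$, $\kappa$ and
$\|p\|_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $S\subset[n]$, let $\sigma_S:=\sup(\E_Sv^2)^{1/2}$ and
$\zeta_S:=\sum_{T\subsetneq S}\sigma_T$. The function $z:=v-\delta_Sv$ is a signed sum of
the terms $\E_{[n]\setminus T}v$, $\emptyset\ne T\subset S$. Jensen's inequality gives
$\E_S(\E_{[n]\setminus T}v)^2\le\E_{S\setminus T}v^2$, and so $\E_Sz^2\le\zeta_S^2$.
According to (\ref{eq:slice}), $\E_S[(pv-f)(v-z)]=0$. The Cauchy-Schwarz inequality now
shows that
\[
\kappa^{-1}\sigma_S^2\le\kappa\sigma_S\zeta_S+\|f\|_0(\sigma_S+\zeta_S).
\]
Considering separately the cases $\sigma_S\le\zeta_S$ and $\sigma_S>\zeta_S$, we find that
$\sigma_S\le\kappa^2\zeta_S+2\kappa\|f\|_0$. Since $\zeta_\emptyset=0$ and
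$\sigma_{[n]}=\|v\|_0$, part (i) follows by induction on $|S|$.

Now let $v\in\bV_\Delta^k$ and $f:=A_pv$, so that $\Pi(pv-f)=0$. Let $\partial$ be an
elementary derivative of order $j$ with $T\in\Delta$. By (\ref{eq:star}), we may apply
part (i) to $\partial v$ and the complex $\Delta_T$. This gives
\[
\|\partial v\|_0\le C\big\|\partial f-(\partial(pv)-p\,\partial v)\big\|_0
  \le C'\big(\|f\|_j+\|p\|_j\|v\|_{j-1}\big).
\]
By induction on $j$, $\|v\|_k\le C''\|A_pv\|_k$, with a constant of the stated kind. This
estimate holds uniformly along the segment $p_t:=1-t+tp$, $0\le t\le1$, and $A_{p_0}$ is
the identity. By a Neumann series, invertibility of $A_{p_t}$ propagates in steps of a
fixed length, and so reaches $t=1$.
\end{proof}

\section{The mixed charts} \label{se:chart}

The {\em mixed coordinates} associated with $\Delta$ are given by the map
$\phi_\Delta:M\to\bG$,
\begin{equation}
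\phi_\Delta(P):=\Pi\phi_{-1}(P)+(1-\Pi)\phi_1(P). \label{eq:mixed}
\end{equation}
On $N$, this is the exponential chart of \cite{newt} if $\Delta=\{\emptyset\}$, and the
mixture chart if $[n]\in\Delta$. For $P,R\in N$, let
\[
\cm(P):=\{Q\in N:\Pi(q-p)=0\},\qquad \ce(R):=\{Q\in N:\log(q/r)\in\bV\}.
\]
These are the level sets of the two terms in (\ref{eq:mixed}). In particular, $\ce(\mu)$ is
the hierarchical log-linear model of $\Delta$.

\begin{proposition} \label{pr:chart}
Let $\Delta$ be any complex.
\begin{enumerate}
\item[(i)] $\phi_\Delta$ is a $C^\infty$-diffeomorphism from $M$ onto an open subset of
$\bG$, and from $N$ onto an open subset of $\bG_0$.
\item[(ii)] $\cm(P)$ and $\ce(R)$ are embedded submanifolds of $N$ with at most one common
point. At such a point $Q$, their tangent spaces are complementary and orthogonal.
\item[(iii)] If $Q$ exists then, for any probability measure $P'$ with the
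$\Delta$-marginals of $P$, and any $R'\in\ce(R)$,
\begin{equation}
\cd(P'\,|\,R')=\cd(P'\,|\,Q)+\cd(Q\,|\,R'). \label{eq:pyth}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\phi_\Delta\circ\phi_1^{-1}$ is smooth, and its derivative at $\log p$ is
$u\mapsto\Pi(pu)+(1-\Pi)u$. By Proposition \ref{pr:linear}, this has the bounded inverse
\begin{equation}
y\mapsto(1-\Pi)y+A_p^{-1}\Pi\big(y-p\cdot(1-\Pi)y\big). \label{eq:inverse}
\end{equation}
So $\phi_\Delta$ is a local diffeomorphism. If $\phi_\Delta(P)=\phi_\Delta(Q)$, then
$p-q\in\ker\Pi$ and $\log p-\log q\in\bV$. Hence $\Emu(p-q)(\log p-\log q)=0$, and $P=Q$.
Finally $\Emu\phi_\Delta(P)=P(B)-1$, so that $N=\phi_\Delta^{-1}(\bG_0)$. This proves (i).

In this chart, $\cm(P)$ and $\ce(R)$ are open subsets of translates of $\ker\Pi$ and
$\bV\cap\bG_0$, which are complementary closed subspaces of $\bG_0$. If $U$ is tangent to
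the first and $V$ to the second, then $U\phi_{-1}\in\ker\Pi$ and $V\phi_1\in\bV$, and so
$\langle U,V\rangle=0$. This proves (ii). In (iii), $\log(q/r')$ belongs to $\bV$, and so
has the same expectation under $P'$ as under $Q$.
\end{proof}

Equation (\ref{eq:pyth}) identifies $Q$ as the information projection of $R$ onto the
measures with the marginals of $P$, and as the best approximation to $P$ in $\ce(R)$. We
call $\phi_\Delta$ {\em variation independent} if $Q$ exists for all $P,R\in N$. The next
proposition reduces this to an estimate in which no derivatives appear.

\begin{proposition} \label{pr:lift}
Let $\Delta$ be any complex, let $y_0\in\phi_\Delta(M^k)$ and $y_1\in\bG^k$, and let
$y_t:=(1-t)y_0+ty_1$. Suppose that $\|\log q\|_0$ is bounded on the set of $Q\in M^k$ for
which $\phi_\Delta(Q)\in\{y_t:0\le t\le1\}$. Then $y_1\in\phi_\Delta(M^k)$.
\end{proposition}

\begin{proof}
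If $\phi_\Delta(Q)=y_t$, then $a:=\log q=v+(1-\Pi)y_t$ for some $v\in\bV$, and
$\Pi(q-1-y_t)=0$. Let $\partial$ be an elementary derivative of order $j$. By the chain
rule, $\partial q=q\,\partial v+f$, where $\|f\|_0$ is bounded in terms of $\|a\|_{j-1}$
and $\|y_t\|_j$. It follows from (\ref{eq:star}) and Proposition \ref{pr:linear}(i) that
$\|\partial v\|_0\le C\|\partial y_t-f\|_0$. By induction on $j$, $\|a\|_k$ is bounded
uniformly in $t$. So is the norm of the operator (\ref{eq:inverse}) at $Q$, by Proposition
\ref{pr:linear}(ii).

The set of $t\in[0,1]$ for which $y_t\in\phi_\Delta(M^k)$ is relatively open and contains
$0$. If it contains $[0,\tau)$, then $a_t:=\phi_1\circ\phi_\Delta^{-1}(y_t)$ has a bounded
derivative on that interval. So $a_t$ converges in $\bG^k$ as $t\uparrow\tau$, and the set
also contains $\tau$. It is therefore the whole of $[0,1]$.
\end{proof}

\begin{remark}
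Any two of the charts $\phi_\alpha$ of \cite{newt} can be spliced on $M$. The proof of
Proposition \ref{pr:chart}(i) applies to $\Pi\phi_\alpha+(1-\Pi)\phi_\beta$, with the weight
$p^{(\beta-\alpha)/2}$ in place of $p$, since both charts are increasing functions of the
density.
\end{remark}

\section{Interactions of order two} \label{se:pair}

\begin{proposition} \label{pr:pair}
Let $\Delta$ have order at most two. For any $P,R\in N$, the submanifolds $\cm(P)$ and
$\ce(R)$ meet in exactly one point $Q$, and $(P,R)\mapsto Q$ is of class $C^\infty$. If
$\|\log p\|_0\le L$ and $\|\log r\|_0\le L$, then
\begin{equation}
\|\log q\|_0\le20n^4e^{5L}. \label{eq:bound}
\end{equation}
\end{proposition}

\begin{proof}
We first prove (\ref{eq:bound}), supposing that $Q$ exists. Let $v:=\log(q/r)\in\bV$, with
positive and negative parts $v_\pm$. The marginal constraints imply that
\begin{equation}
\Emu e^v\le e^L\quad\text{and}\quad
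e^{-2L}\le\E_Se^v\le e^{2L}\quad\text{for all }S\in\Delta. \label{eq:expo}
\end{equation}
We bound $\E_Sv$, for $S\in\Delta$, in order of increasing $|S|$.

To begin with, $\Emu v_+\le e^L$ and $\Emu pv=\Emu qv=\cd(Q\,|\,R)\ge0$. Hence
$e^{-L}\Emu v_-\le\Emu pv_+\le e^{2L}$, and $\Emu|v|\le2e^{3L}$.

Next let $S=\{i\}\in\Delta$, and let $z:=J_iv$. Since $z$ does not depend on $x_i$, Jensen's
inequality shows that $\E_S|z|\le2e^{3L}$ and $\E_Se^z\le e^L$. By convexity,
$e^v(v-z)\ge e^v-e^z\ge-e^z$. Applying (\ref{eq:slice}) to $f=q-p$, we obtain
\[
\E_S[p(v-z)]=\E_S[re^v(v-z)]\ge-e^{2L},
\]
and so $\E_S(pv)\ge-3e^{4L}$. On the other hand, $\E_Sv_+\le e^{2L}$ by (\ref{eq:expo}).
Hence $e^{-L}\E_Sv_-\le\E_S(pv_+)-\E_S(pv)\le4e^{4L}$. We have shown that
\begin{equation}
|\E_Sv|\le4e^{5L}\quad\text{for all }S\in\Delta\text{ with }|S|\le1. \label{eq:single}
\end{equation}

Let $\Delta^{(2)}$ be the set of pairs in $\Delta$. Expanding $v=\sum_{S\in\Delta}\Pi_Sv$,
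we find that
\begin{equation}
v=\sum_{S\in\Delta^{(2)}}\E_Sv+b,\qquad |b|\le12n^2e^{5L}, \label{eq:edges}
\end{equation}
because $b$ is a signed sum of at most $1+2n+3\binom n2\le3n^2$ terms of the type
(\ref{eq:single}). Every term of the sum in (\ref{eq:edges}) is at most $2L$, by Jensen's
inequality and (\ref{eq:expo}). So, for any one pair $S\in\Delta^{(2)}$,
\[
v\le\E_Sv+n^2L+12n^2e^{5L}.
\]
We exponentiate this, apply $\E_S$, and use the lower bound in (\ref{eq:expo}). The result
is that $\E_Sv\ge-2L-n^2L-12n^2e^{5L}\ge-13n^2e^{5L}$. Substitution in (\ref{eq:edges})
gives $|v|\le19n^4e^{5L}$, and (\ref{eq:bound}) follows.

To prove existence, let $y_0:=0=\phi_\Delta(\mu)$ and
$y_1:=\Pi(p-1)+(1-\Pi)\log r$. Any solution of $\phi_\Delta(Q)=ty_1$ lies in
$\cm(P_t)\cap\ce(R_t)$, where $p_t:=1-t+tp$ and $r_t:=r^t/\Emu r^t$. For $0\le t\le1$, the
logarithms of these densities are bounded by $2L$. So (\ref{eq:bound}) supplies the
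hypothesis of Proposition \ref{pr:lift}, and $Q=\phi_\Delta^{-1}(y_1)$ exists. Uniqueness
and smoothness follow from Proposition \ref{pr:chart}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] Taking $R=\mu$, we see that the maximum entropy density with any prescribed
pairwise marginals of a member of $N^k$ is of class $C_b^k$ and has a positive infimum.
\item[(ii)] Let $n\ge2$, let the spaces $(B_i,\mu_i)$ be identical, and let $P\in N$ and
$W\in\bG$ be invariant under permutations. There is then a symmetric
$u\in C_b^k(B_1^2;\R)$ for which the Gibbs density proportional to
$\exp(-W-\sum_{i<j}u(x_i,x_j))$ has the two-particle marginal of $P$. To see this, take $r$
proportional to $e^{-W}$, and let $\Delta$ contain all pairs. By uniqueness $\log(q/r)$ is
symmetric, and we can average its expression as a sum of pair functions over all
permutations.
\item[(iii)] The proof of (\ref{eq:single}) is valid for every complex. The order is used in
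(\ref{eq:edges}), where all the remaining terms have positive coefficients. At order three,
a pair contained in two or more triples has a negative coefficient.
\end{enumerate}
\end{remark}

\section{Interactions of order three} \label{se:three}

Let $n=153$, and divide $[n]$ into three groups $G_0,G_1,G_2$, whose indices are read
modulo 3. Each group $G_l$ comprises a first and a second {\em special} member, and a set
$I_l$ of 49 {\em ordinary} members. Let $\Delta^*$ be the complex generated by the triples
that consist of two members of a group $G_l$ and one member of $G_{l+1}$.

We construct the projection first, on a countable space, and then find a bounded density
with the same marginals. The projection is defined by an energy that is a sum of
non-negative terms, on scales that grow geometrically. Each term contains interactions that
$\Delta^*$ forbids, but these cancel between consecutive scales.

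\subsection{The energy}

For a subset $A$ of a group, let $\xi,\eta\in\{0,1\}$ indicate the presence in $A$ of the
two special members, let $u:=\xi\eta$, and let $s$ be the number of ordinary members of $A$.
For $t\in\R$, let
\begin{align}
d(A,t)&:=\xi+\eta+(1-u)s+(1-t)(s-u)(s-u-1)+2t(\xi-u)s \label{eq:d1}\\
      &\phantom{:}=|A|+s(s-1)+2u+t\big(2\xi s-s(s-1)-2u\big)-3us. \label{eq:d2}
\end{align}
For $A\subset G_l$ and $A'\subset G_{l+1}$, with primes marking the quantities that belong
to $A'$, let
\[
t':=\tfrac34(\xi'+\eta')+\tfrac1{196}s'\quad\text{and}\quad
h(A,A'):=d(A,t')+u'(1127+12s').
\]

\begin{proposition} \label{pr:local}
\begin{enumerate}
\item[(i)] If $u'=0$, then $h(A,A')\ge\min\{|A|,2\}$. Equality holds if $|A|\le1$, or if
$u=1$ and $s=2$. If $|A|=2$ then $h(A,A')\le4$.
\item[(ii)] If $u'=1$, then $h(I_l,A')=0$, and $h(A,A')\ge1$ for all $A\ne I_l$.
\end{enumerate}
\end{proposition}

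\begin{proof}
If $u'=0$ then $0\le t'\le1$, and the last two terms in (\ref{eq:d1}) are non-negative. They
vanish in the stated cases of equality, and their sum is at most 2 when $|A|=2$. The other
terms add up to $|A|$ if $u=0$, and to 2 if $u=1$. This proves (i).

If $u'=1$ then $\tau:=t'-1=\frac12+\frac1{196}s'\ge\frac12$, and
$d(I_l,t')=49-49\cdot48\tau=-(1127+12s')$. So $h(A,A')=d(A,t')-d(I_l,t')$. If $u=0$, this is
at least
\[
\xi+\eta+(49-s)\big(\tau(48+s)-1\big),
\]
which is at least 1 unless $A=I_l$. If $u=1$, it is at least
$2-49+\tau(49\cdot48-48\cdot47)=96\tau-47\ge1$.
\end{proof}

Let $\Omega$ be the set of $x\in\{0,1,2,\ldots\}^{153}$ such that, for $i\in G_j$, either
$x_i=0$ or $x_i\equiv j$ (mod 3). We refer to positive integers as {\em levels}. Let $c$ be
a large constant, and let
\[
c_0:=0,\quad c_l:=4^{l-1}c\ \ (l\ge1),\qquad w(x):=\sum_ic_{x_i},\qquad
\lambda(x):=e^{-w(x)}.
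\]
Then $\lambda$ is a finite product measure on $\Omega$. For each level $l$, let
$A_l(x):=\{i:x_i=l\}\subset G_l$, and let $\xi_l,u_l,s_l,t_l$ be the associated quantities.
The {\em energy} is the finite sum
\begin{equation}
\ch(x):=3c_1u_1s_1+\sum_{l\ge1}c_l\,h(A_l,A_{l+1}), \label{eq:energy}
\end{equation}
all of whose terms are non-negative. We substitute (\ref{eq:d2}) in this. Since
$12c_l=3c_{l+1}$, the products $u_ls_l$ cancel, and
\[
\ch-w=\sum_{l\ge1}c_l\Big[s_l(s_l-1)+2u_l+1127u_{l+1}
      +t_{l+1}\big(2\xi_ls_l-s_l(s_l-1)-2u_l\big)\Big].
\]
This is a combination of the indicators of the events $\{x_i=x_j=l\}$ and
$\{x_i=x_j=l,\ x_m=l+1\}$, $i\ne j$, with coefficients of order $c_l$. Consequently
\begin{equation}
w-\ch=\sum_{F\in\Delta^*}v_F(x_F),\quad\text{with every }v_F\in L^1(\lambda).
\label{eq:model}
\end{equation}

\subsection{The marginals}

Let $\tilde Q$ be the measure on $\Omega$ with point masses $e^{-\ch}$. We call $x\in\Omega$
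a {\em face point} if its support $F:=\{i:x_i\ne0\}$ belongs to $\Delta^*$, and we then put
$Z(x):=\{y\in\Omega:y_F=x_F\}$. A face point has at most three non-zero coordinates. If two
of them equal $l$, then a third must have its index in $G_{l+1}$. Let $\theta(x):=e^{-2c}$
if $|A_1(x)|=2$, and $\theta(x):=1$ otherwise.

\begin{proposition} \label{pr:marg}
Let $K:=23^{153}$. If $c$ is sufficiently large, then:
\begin{enumerate}
\item[(i)] $\theta(x)\le\tilde Q(Z(x))/\lambda(x)\le K$ for every face point $x$;
\item[(ii)] there is a function $\tilde p:\Omega\to[\frac12e^{-2c},K]$ such that
$\tilde p\lambda$ and $\tilde Q$ have the same $\Delta^*$-marginals.
\end{enumerate}
\end{proposition}

\begin{proof}
For the lower bound in (i), we use Proposition \ref{pr:local} to exhibit one point of
$Z(x)$ with small energy. If no level occurs twice in $x$, then $\ch(x)=w(x)$. If level 1
occurs twice, then $u_1s_1=0$ and $\ch(x)\le w(x)+2c$. Suppose that a level $l\ge2$ occurs
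twice. The support of $x$ then misses $G_{l-1}$, and meets $G_l$ only in $A_l(x)$. Define
$y\in Z(x)$ by enlarging $A_l$ to a set of two special and two ordinary members, and putting
$A_{l-1}:=I_{l-1}$. In (\ref{eq:energy}), level $l$ contributes $2c_l$, level $l-1$
contributes nothing, and every other level $j$ contributes $c_j|A_j|$. So $\ch(y)=w(x)$.

For the upper bound, fix $y\in Z(x)$, and let $A_l$ and $u_l$ refer to $y$. Divide the levels
into {\em blocks}, by cutting between $l$ and $l+1$ whenever $u_{l+1}=0$. For each group, at
most one level has $u_l=1$, and so a block has at most four levels. The energy of a block is
the sum of $c_lh(A_l,A_{l+1})$ over its levels. We claim that this is at least:
\begin{enumerate}
\item[(a)] $c_l$, for any level $l$ of the block that occurs in $y$;
\item[(b)] the sum of $c_{x_i}$ over the coordinates $x_i$ that lie in the block.
\end{enumerate}
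Let $j$ be the top level of the block, so that $u_{j+1}=0$. If $j$ is its only level, both
claims follow from Proposition \ref{pr:local}(i). Otherwise $u_j=1$, and level $j$
contributes at least $2c_j$. This proves (a). It also proves (b) if at most one coordinate
of $x$ equals $j$, since $c_j+2c_{j-1}\le2c_j$, or if at most two coordinates of $x$ lie in
the block. In the remaining case, two coordinates equal $j$, and a third lies in the block
and is congruent to $j+1$ modulo 3. The block then contains $j-2$, so that $u_{j-1}=1$ and
$A_{j-1}\ne I_{j-1}$. By Proposition \ref{pr:local}(ii), level $j-1$ contributes at least
$c_{j-1}$, which covers the third coordinate. This proves the claim.

Call a level {\em remote} if it differs by more than 3 from every level occurring in $x$.
The block of a remote level contains no coordinate of $x$. So (a) and (b) show that
$\ch(y)\ge w(x)$, and that $\ch(y)\ge w(x)+c_{y_i}$ whenever $y_i$ is remote. Therefore
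\[
\ch(y)\ge w(x)+\frac1{153}\sum_{i:\,y_i\text{ remote}}c_{y_i}.
\]
Apart from the remote levels, a coordinate has at most 22 possible values, including 0.
Summing over $y$, we obtain
\[
\tilde Q(Z(x))\le\lambda(x)\Big(22+\sum_{l\ge1}e^{-c_l/153}\Big)^{153}\le K\lambda(x)
\]
for large $c$. This proves (i). The case $x=0$ shows that $\tilde Q$ is finite.

For (ii), let $\tilde p:=e^{-2c}$ at all points that are not face points. At face points, we
define $\tilde p$ in order of decreasing size of support, by
\[
\tilde p(x):=\frac{\tilde Q(Z(x))}{\lambda(x)}-\Sigma(x),\qquad
\Sigma(x):=\sum_{y\in Z(x)\setminus\{x\}}\tilde p(y)\frac{\lambda(y)}{\lambda(x)}.
\]
Suppose that the values $\tilde p(y)$ in this sum lie in $[0,K]$. The ratios
$\lambda(y)/\lambda(x)$ add up to at most $(1+\sum_{l\ge1}e^{-c_l})^{153}-1$, and so
$\Sigma(x)=O(e^{-c})$. If $|A_1(x)|=2$, more is true. The points $y$ that are not face
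points contribute $O(e^{-3c})$. Each of the others has one more non-zero coordinate than
$x$, with its index in $G_2$ and its value at least 2, and together they contribute
$O(e^{-4c})$. All the implied constants are absolute. So, for large $c$,
$0\le\Sigma(x)\le\frac12\theta(x)$ in every case, and
$\frac12\theta(x)\le\tilde p(x)\le K$. The bounds on $\tilde p$ follow by induction.

By construction, $\tilde p\lambda$ and $\tilde Q$ agree on every set $Z(x)$. These values
determine the $\Delta^*$-marginals, because $1_{\{y_i=0\}}=1-\sum_{l\ge1}1_{\{y_i=l\}}$.
\end{proof}

\subsection{The failure of variation independence}

Fix such a $c$, and normalise $\lambda$, $\tilde p\lambda$ and $\tilde Q$ to probability
measures $\mu$, $P$ and $Q$. For each $i$, divide $(0,1)$, up to a countable set, into open
intervals whose lengths are the $\mu$-probabilities of the values of $x_i$. Let $B_i$ be the
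union of these intervals. Then $\mu$ becomes Lebesgue measure on $B$, and functions on
$\Omega$ become locally constant functions on $B$.

\begin{proposition} \label{pr:counter}
For this $B$, and the complex $\Delta^*$ of order three:
\begin{enumerate}
\item[(i)] $P\in N^k$ for every $k$;
\item[(ii)] $Q$ is the unique measure of maximum entropy with the $\Delta^*$-marginals of
$P$, and $\sup q=\infty$, $\inf q=0$;
\item[(iii)] no bounded measurable function $a$ satisfies $\Pi a=a$ and $\Pi(e^a-p)=0$
almost everywhere.
\end{enumerate}
In particular, $\cm(P)\cap\ce(\mu)$ is empty for every $k$.
\end{proposition}

\begin{proof}
Part (i) holds because $\log p$ is bounded and locally constant. Let $P'$ be any probability
measure with the $\Delta^*$-marginals of $P$; by Proposition \ref{pr:marg}, $Q$ is one such.
These marginals have bounded densities. So each term in (\ref{eq:model}) is $P'$-integrable,
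with an integral that does not depend on $P'$. Since $\log q$ differs from $w-\ch$ by a
constant, $\cd(Q\,|\,\mu)$ is finite and
\[
\cd(P'\,|\,\mu)=\cd(P'\,|\,Q)+\cd(Q\,|\,\mu).
\]
Thus $Q$ is the unique maximiser of entropy. Let $x$ have two ordinary coordinates equal to
$l\ge2$, and all others zero. Then $w(x)-\ch(x)=-2c_l$. At the point $y\in Z(x)$ used for the
lower bound in Proposition \ref{pr:marg}, $w(y)-\ch(y)=2c_l+49c_{l-1}$. Each of these points
corresponds to a box of positive measure, and (ii) follows.

If $a$ were as in (iii), the same argument would show that $e^a$ is the density of the
maximiser. So $a=\log q$ almost everywhere, contrary to (ii).
\end{proof}

The density $p$ owes its differentiability to the disconnectedness of $B$. The following
consequences hold on connected sets.

\begin{proposition} \label{pr:cube}
Let the reference measure be Lebesgue measure.
\begin{enumerate}
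\item[(i)] On $(0,1)^{153}$ there are smooth periodic probability densities $p_\epsilon$,
$0<\epsilon<1$, with uniformly bounded logarithms, that have the following property for
$\Delta^*$. For any $C<\infty$ and all sufficiently small $\epsilon$,
$\cm(P_\epsilon)\cap\ce(\mu)$ contains no measure whose log-density is bounded by $C$.
\item[(ii)] On $(0,1)^{154}$, with $k=0$, there is a complex of order four whose mixed chart
is not variation independent.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p_\epsilon$ be the convolution of the periodic extension of $p$ with the heat kernel at
time $\epsilon$. It has the same bounds as $p$, and tends to $p$ in $L^2$ as $\epsilon\to0$.
Suppose that (i) fails along a sequence $\epsilon_j\to0$, with log-densities $a_j$ bounded
by $C$. Then
\[
e^{-C}\Emu(a_i-a_j)^2\le\Emu(e^{a_i}-e^{a_j})(a_i-a_j)
   =\Emu(p_{\epsilon_i}-p_{\epsilon_j})(a_i-a_j).
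\]
So $(a_j)$ converges in $L^2$, and its limit contradicts Proposition \ref{pr:counter}(iii).

For (ii), regard $\epsilon$ as a further variable, with index 0, and take the complex
generated by the sets $F\cup\{0\}$, $F\in\Delta^*$. The function
$(\epsilon,x)\mapsto p_\epsilon(x)$ is the density of a member of $N^0$. If this had a
projection in $\ce(\mu)$, the sections of its density at fixed $\epsilon$ would define
members of $\cm(P_\epsilon)\cap\ce(\mu)$ with uniformly bounded log-densities. This
contradicts (i).
\end{proof}

\section{The Fr\'echet manifolds} \label{se:frechet}

We return to the general setting of section \ref{se:inter}. Following \cite{newt}, let
$\bar\bG$, $\bar M$ and $\bar N$ be the intersections over $k$ of $\bG^k$, $M^k$ and $N^k$,
with their projective limit topologies.

\begin{proposition} \label{pr:frechet}
For any complex $\Delta$, $\phi_\Delta$ maps $\bar M$ bijectively onto an open subset of
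$\bar\bG$. Both it and its inverse are locally projective limits of smooth maps between open
subsets of the spaces $\bG^k$, and so it is a global chart on $\bar M$ and on $\bar N$. It is
variation independent on $\bar N$ if $\Delta$ has order at most two, but not in the example
of Proposition \ref{pr:counter}.
\end{proposition}

\begin{proof}
Let $y_0\in\phi_\Delta(\bar M)$. By Proposition \ref{pr:chart} with $k=0$, there is an open
ball $U\subset\phi_\Delta(M^0)$, centred at $y_0$, on which
$\|\phi_1\circ\phi_\Delta^{-1}\|_0$ is bounded. Since $\phi_\Delta$ is injective on $M^0$,
Proposition \ref{pr:lift} shows that $U\cap\bG^k\subset\phi_\Delta(M^k)$ for every $k$. The
inverse maps on these sets are smooth, and are restrictions of one another. So
$U\cap\bar\bG\subset\phi_\Delta(\bar M)$, and the inverse there is their projective limit.
As before, $\bar N$ corresponds to the subspace of functions with mean zero.

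If the order is at most two and $P,R\in\bar N$, the points supplied by Proposition
\ref{pr:pair} for different $k$ coincide, by uniqueness in $N^0$. They therefore lie in
$\bar N$. Finally, the measure $P$ of Proposition \ref{pr:counter} belongs to $\bar N$.
\end{proof}

\section{Concluding Remarks}

On a product space, the mixture and exponential charts of $N$ are the extreme members of a
family of global charts indexed by complexes. The local part of Amari's hierarchical geometry
holds for all of them. The global part, that every pair of leaves meets, holds for all
complexes of order two and can fail at order three. This distinction is invisible on a
finite sample space, where the leaves always meet.

Two questions are not settled here. The first is whether a projection can fail to exist when
$B$ is a cube and $k\ge1$; in that case Proposition \ref{pr:cube} excludes only a bound of
the type (\ref{eq:bound}). The second is to determine which complexes of higher order are
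variation independent on every $N$. In particular, the example does not decide this for the
complex generated by {\em all} triples.

\begin{thebibliography}{99}

\bibitem{amar} S.-I.~Amari, Information geometry on hierarchy of probability distributions,
{\em IEEE Trans.\ Inform.\ Theory} 47 (2001) 1701--1711.

\bibitem{barn} O.E.~Barndorff-Nielsen, {\em Information and Exponential Families in
Statistical Theory}, Wiley (1978).

\bibitem{birc} M.W.~Birch, Maximum likelihood in three-way contingency tables,
{\em J.\ Roy.\ Statist.\ Soc.\ B} 25 (1963) 220--233.

\bibitem{ccla} G.~Carlier, L.~Chizat and M.~Laborde, Displacement smoothness of entropic
optimal transport, {\em ESAIM Control Optim.\ Calc.\ Var.} 30 (2024).

\bibitem{cala} G.~Carlier and M.~Laborde, A differential approach to the multi-marginal
Schr\"odinger system, {\em SIAM J.\ Math.\ Anal.} 52 (2020) 709--717.

\bibitem{ccl} J.T.~Chayes, L.~Chayes and E.H.~Lieb, The inverse problem in classical
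statistical mechanics, {\em Comm.\ Math.\ Phys.} 93 (1984) 57--121.

\bibitem{csis} I.~Csisz\'ar, $I$-divergence geometry of probability distributions and
minimization problems, {\em Ann.\ Probab.} 3 (1975) 146--158.

\bibitem{gkz} N.A.~Gladkov, A.V.~Kolesnikov and A.P.~Zimin, The multistochastic
Monge-Kantorovich problem, {\em J.\ Math.\ Anal.\ Appl.} 506 (2022).

\bibitem{hoef} W.~Hoeffding, A class of statistics with asymptotically normal distribution,
{\em Ann.\ Math.\ Statist.} 19 (1948) 293--325.

\bibitem{nav1} I.~Navrotskaya, The classical inverse problem for multi-particle densities in
the canonical ensemble formulation, arXiv:1406.7345.

\bibitem{nav2} I.~Navrotskaya, {\em Inverse Problem in Classical Statistical Mechanics},
doctoral dissertation, University of Pittsburgh (2016).

\bibitem{newt} N.J.~Newton, Manifolds of differentiable densities, {\em ESAIM Probab.\ Stat.}
22 (2018) 19--34; arXiv:1608.03979.

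\bibitem{piro} G.~Pistone and M.P.~Rogantin, The exponential statistical manifold: mean
parameters, orthogonality and space transformations, {\em Bernoulli} 5 (1999) 721--760.

\bibitem{ston} C.J.~Stone, The use of polynomial splines and their tensor products in
multivariate function estimation, {\em Ann.\ Statist.} 22 (1994) 118--171.

\end{thebibliography}

\end{document}
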